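# Convergence and nonconvergence theorems for the hybrid method for nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hybrid method of Nakajo and Takahashi for nonexpansive semigroups with a common fixed point in Hilbert spaces, allowing the weights $\alpha_n\in[0,1]$ to tend to $1$. For nondecreasing averaging times $t_n\to\infty$, we prove strong convergence if $\sum(1-\alpha_n)^2=\infty$ or if the sums of $1-\alpha_n$ over the blocks $\{n\mid t\le t_n\le 2t\}$ are unbounded. Whenever both conditions fail, we construct a semigroup for which, after finitely many $t_n$ are decreased, no weak cluster point of the iterates is a common fixed point.

*Keywords:* Nonexpansive semigroup; Hybrid method; Strong convergence; Metric projection; Counterexample

## 1. Introduction

Let $\mathcal S=\{T(s)\mid 0\le s<\infty\}$ be a nonexpansive semigroup on a closed convex subset $C$ of a real Hilbert space, with a nonempty set $F(\mathcal S)$ of common fixed points. Put $M_tx=\frac1t\int_0^tT(s)x\,ds$. Nakajo and Takahashi [11] considered the iteration

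$$\begin{cases}x_0\in C,\\ y_n=\alpha_nx_n+(1-\alpha_n)M_{t_n}x_n,\\ C_n=\{z\in C\mid \|y_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C\mid (x_n-z,x_0-x_n)\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0),\end{cases}\tag{1}$$

where $0<t_n\to\infty$. They proved that $x_n\to P_{F(\mathcal S)}(x_0)$ if $0\le\alpha_n\le a<1$. The projection step goes back to Haugazeau [9]; see also Solodov and Svaiter [15] and Bauschke and Combettes [2]. The later theorems for semigroups in [6,13,16] also keep $\alpha_n$ away from $1$. Pang [12] gave examples in which Haugazeau's method converges slowly.

We determine how far the assumption on $\{\alpha_n\}$ can be weakened. The answer depends on the growth of $\{t_n\}$. For $\{\alpha_n\}\subset[0,1]$, put

$$\lambda_n=1-\alpha_n,\qquad m(t)=\sum_{n:\ t\le t_n\le 2t}\lambda_n,$$

and consider the condition

$$\sum_{n=0}^\infty\lambda_n^2=\infty\qquad\text{or}\qquad\sup_{t>0}m(t)=\infty.\tag{2}$$

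Let $\{t_n\}$ be nondecreasing. We first show that (2) implies strong convergence. Our main result is the converse: if (2) fails, then (1) fails for some semigroup once finitely many $t_n$ have been decreased. Thus (2) is the weakest sufficient condition among those that ignore finitely many terms. We make no claim of necessity when the initial terms are also prescribed.

In particular, $\sum\lambda_n=\infty$ is not sufficient, although it gives weak convergence of the underlying iteration $x_{n+1}=y_n$. Longer averaging can destroy convergence. There is a counterexample even with $\alpha_n=n/(n+1)$ and $t_n=n+1$ for large $n$, and we prove that for these parameters it can be neither linear nor finite dimensional.

The construction uses two known ideas. Prescribing orbits and then extending the operator is the method of Genel and Lindenstrauss [8]; Bauschke and Tung [3] applied it to a curve of unit vectors with a translation invariant kernel. Slower and slower rotations of the coordinates about the point $1$ occur in an example of Edelstein [7].

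## 2. Preliminaries

All Hilbert spaces are real, with inner product $(\cdot,\cdot)$, and $\mathbf N$ is the set of positive integers. The plane $\mathbf C$ is regarded as a real Hilbert space, and $r^+=\max\{r,0\}$. A nonexpansive semigroup on $C$ is a family of nonexpansive mappings $T(s):C\to C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit is continuous. The mappings $M_t$ are then nonexpansive, so $I-M_t$ is monotone.

We use three standard facts. A nonexpansive mapping of a nonempty bounded closed convex set into itself has a fixed point. If $T$ is nonexpansive, $v_i\rightharpoonup v$ and $\|Tv_i-v_i\|\to0$, then $Tv=v$. A convex minimization problem with finite value on a convex set, with finitely many convex inequality constraints, has Lagrange multipliers if some point of the set satisfies the constraints strictly [10, Section 8.3].

The next lemma is due to Shimizu and Takahashi [14].

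**Lemma 2.1.** *If $C$ is bounded, then $\sup_{x\in C}\|M_tx-T(s)M_tx\|\to0$ as $t\to\infty$, for each $s\ge0$.*

For the iteration (1), we write

$$z_0=P_{F(\mathcal S)}(x_0),\quad d=\|z_0-x_0\|,\quad R_n=\|x_n-x_0\|,\quad \pi_n=R_{n+1}^2-R_n^2,\quad g_n=M_{t_n}x_n-x_n.$$

The proof in [11] that $\{x_n\}$ is well defined and $F(\mathcal S)\subset C_n\cap Q_n$ is valid for all $\alpha_n\in[0,1]$. Since $x_{n+1},z_0\in Q_n$, we have

$$\|x_{n+1}-x_n\|^2\le\pi_n,\qquad\|x_n-z_0\|^2\le d^2-R_n^2.\tag{3}$$

Hence $\sum\pi_n\le d^2$. If $\lambda_n=0$, then $x_{n+1}=x_n$. If $\lambda_n>0$, then

$$C_n=\{z\in C\mid (g_n,z-x_n)\ge\tfrac12\lambda_n\|g_n\|^2\}.\tag{4}$$

The following lemma is the generation theorem, applied to a maximal monotone extension of $A$; see [4, Chapters II and III].

**Lemma 2.2.** *Let $A\subset H\times H$ be nonempty and monotone. There exist a closed convex set $C$ containing the domain of $A$ and a nonexpansive semigroup on $C$ with the following property. If $u:[0,\infty)\to H$ is locally Lipschitz and $(u(s),-\dot u(s))\in A$ for almost every $s$, then $u(s)=T(s)u(0)$ for all $s\ge0$.*

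## 3. Strong convergence theorems for weights tending to one

Let $\{x_n\}$ be generated by (1), where $F(\mathcal S)\ne\emptyset$, $\{\alpha_n\}\subset[0,1]$ and $0<t_n\to\infty$. In Lemmas 3.1–3.4, we suppose that $\sum\lambda_n=\infty$ and that $\{x_n\}$ *does not* converge strongly to $z_0$. By (3), $R=\lim R_n<d$.

We translate so that $x_0=0$ and delete the indices with $\lambda_n=0$. The letters $c,K$ denote positive constants independent of the indices, whose values may change. The set $C'=\{z\in C\mid\|z-z_0\|\le2d\}$ is invariant and contains every $x\in C$ with $\|x\|\le d$. So $\|g_n\|\le4d$. From $t\frac{d}{dt}M_tx=T(t)x-M_tx$, we also get

$$\|M_tx-M_{t'}x\|\le4d\,|\log(t'/t)|\qquad(x\in C').\tag{5}$$

**Lemma 3.1.** *There exists $\delta>0$ such that $\|M_{t_n}x-x\|\ge\delta$ for all large $n$ and all $x\in C$ with $\|x\|\le R$. Further, $R>0$ and $\sum\lambda_n^2<\infty$.*

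**Proof.** If no such $\delta$ exists, there are $n_i\to\infty$ and $v_i\in C$ with $\|v_i\|\le R$ and $\|M_{t_{n_i}}v_i-v_i\|\to0$. Lemma 2.1, applied on $C'$, gives $\|T(s)v_i-v_i\|\to0$ for each $s$. A weak cluster point of $\{v_i\}$ is then a common fixed point of norm at most $R<d$, which is impossible. By (3) and (4), $0<\lambda_n^2\delta^2/4\le\pi_n$ for large $n$. The other assertions follow. □

We compare $x_n$ with the point of the same norm on Browder's path [5] for $M_{t_n}$.

**Lemma 3.2.** *For large $n$, there exist $p_n\in C$ and $\mu_n\in[c,K]$ such that $\|p_n\|=R_n$ and $M_{t_n}p_n=(1+\mu_n)p_n$. For large $j$ and $n$,*

$$\|p_j-p_n\|\le K\big(|R_j-R_n|+\|M_{t_j}p_n-M_{t_n}p_n\|\big).\tag{6}$$

**Proof.** Let $B_n$ be the closed ball of radius $R_n$ about $0$. Since $0\in C$, the mapping $P_{B_n}M_{t_n}$ has a fixed point $p_n\in C\cap B_n$. By Lemma 3.1, $M_{t_n}p_n\notin B_n$. Hence $\|p_n\|=R_n$ and $M_{t_n}p_n=(1+\mu_n)p_n$, where $\delta\le\mu_nR_n\le4d$.

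The mapping $v\mapsto v/\|v\|$ is $1/r$-Lipschitz on $\{\|v\|\ge r\}$. Taking $r=\min\{R_j,R_n\}+\delta$, we obtain

$$\|p_j-p_n\|\le|R_j-R_n|+\frac d{d+\delta}\|M_{t_j}p_j-M_{t_n}p_n\|.$$

As $M_{t_j}$ is nonexpansive, (6) follows. □

**Lemma 3.3.** *Put $s_n=(x_n,z_0-x_n)$. For large $n$, there exist $a_n,b_n\ge0$ such that*

$$(x_{n+1},z-x_{n+1})\ge a_n(x_n,z-x_n)+b_n\big\{(g_n,z-x_n)-\tfrac12\lambda_n\|g_n\|^2\big\}\tag{7}$$

*for every $z\in C$, and*

$$s_{n+1}\ge a_ns_n+\tfrac14\delta^2b_n,\qquad b_n\le K,\qquad c\le s_n\le K.\tag{8}$$

**Proof.** We may assume $\lambda_n\le1/2$. From $\|M_{t_n}x_n-z_0\|\le\|x_n-z_0\|$, we have $(g_n,z_0-x_n)\ge\frac12\|g_n\|^2$. So the expression in braces is at least $\delta^2/4$ at $z=z_0$. Also $(x_n+z_0)/2\in C_n\cap Q_n$, and therefore

$$s_{n+1}\ge(x_{n+1},x_{n+1}-x_n)\ge\|x_{n+1}-x_n\|^2>0.$$

Thus, for large $n$, $z_0$ satisfies strictly the two inequalities defining $Q_n$ and $C_n$. Let $a_n,b_n$ be the corresponding multipliers for the minimization of $\frac12\|z\|^2$ on $C$. Then $(x_{n+1}-a_nx_n-b_ng_n,z-x_{n+1})\ge0$ for $z\in C$. By complementary slackness, this is (7).

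Taking $z=z_0$ gives the first inequality of (8). Since $s_n\le d^2$, we get $b_n\le K$. Taking $z=0$ gives $a_n\ge1-Lb_n$ for a constant $L>0$. Hence

$$s_{n+1}\ge(1-Lb_n)^+s_n+\tfrac14\delta^2b_n\ge\min\{s_n,\delta^2/(4L)\},$$

which proves $s_n\ge c$. □

**Lemma 3.4.** *Put $e_n=\|x_n-p_n\|$ and $\Psi_n=e_n^2/s_n$. For large $n$,*

$$\lambda_n\le K(\pi_n+b_ne_n^2),\tag{9}$$

$$c\lambda_n\le\Psi_n-\Psi_{n+1}+K\pi_n+Ke_{n+1}|\log(t_{n+1}/t_n)|.\tag{10}$$

**Proof.** Since $I-M_{t_n}$ is $2$-Lipschitz, $\|g_n-\mu_nx_n\|\le(2+\mu_n)e_n$. From $x_{n+1}\in C_n$ and $(x_n,x_{n+1}-x_n)\le\pi_n/2$, we obtain

$$\lambda_n\|g_n\|^2\le K\pi_n+Ke_n\|x_{n+1}-x_n\|.\tag{11}$$

Taking $z=x_n$ in (7) gives $\|x_{n+1}-x_n\|^2\le b_n\lambda_n\|g_n\|^2$. So the last term of (11) is at most $\frac12\lambda_n\|g_n\|^2+Kb_ne_n^2$, and (9) follows. Using (3) in (11) instead, we get

$$\lambda_n\|g_n\|^2\le\tfrac12\mu_ne_n^2+K\pi_n.\tag{12}$$

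By the monotonicity of $I-M_{t_n}$ and $\|p_n\|=\|x_n\|$,

$$(g_n,p_n-x_n)\ge\mu_n(p_n,p_n-x_n)=\tfrac12\mu_ne_n^2.\tag{13}$$

We also have $2(x_n,x_n-p_n)=e_n^2$ and $2(x_{n+1},x_{n+1}-p_n)\ge\|x_{n+1}-p_n\|^2$. Take $z=p_n$ in (7), and then use (12), $b_n\le K$ and (9). This yields

$$\|x_{n+1}-p_n\|^2\le a_ne_n^2-\mu_nb_ne_n^2+b_n\lambda_n\|g_n\|^2\le a_ne_n^2-c\lambda_n+K\pi_n.$$

The left side is at least $e_{n+1}^2-2e_{n+1}\|p_{n+1}-p_n\|$. By (5) and (6), $\|p_{n+1}-p_n\|\le K(\pi_n+|\log(t_{n+1}/t_n)|)$. Dividing by $s_{n+1}$ and using (8), we obtain (10). □

**Theorem 3.5.** *Suppose that $\sum\lambda_n^2=\infty$, or that $\{t_n\}$ is nondecreasing and $\sup_{t>0}m(t)=\infty$. Then $x_n\to z_0$.*

**Proof.** In both cases $\sum\lambda_n=\infty$. Suppose that $x_n\not\to z_0$. Lemma 3.1 excludes the first case. In the second case, let $t$ be large with $m(t)>0$, and let $i,\dots,j$ be the indices with $t\le t_n\le2t$. Summing (10) over $i\le n<j$, we get

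$$m(t)\le\lambda_j+K\Big(e_i^2+\sum_{n\ge i}\pi_n+\sup_{n\ge i}e_n\Big).\tag{14}$$

Since $t_n\to\infty$, $m$ is also bounded on bounded intervals. So $m$ is bounded, a contradiction. □

The first case needs only the square summability of the steps, which is already in [2]. The second condition can be weakened when the means converge strongly. This happens for linear semigroups, by the mean ergodic theorem, and in finite dimensions, by the weak convergence of $M_tx$ proved in [1].

**Theorem 3.6.** *Suppose that $M_tx$ converges strongly as $t\to\infty$ for each $x\in C$. If $\{t_n\}$ is nondecreasing and $\limsup_{t\to\infty}m(t)>0$, then $x_n\to z_0$.*

**Proof.** Again $\sum\lambda_n=\infty$. Suppose that $x_n\not\to z_0$. The proof of Lemma 3.2 also applies to the radius $R$ and the nonexpansive mapping $M=\lim M_t$. It gives $p\in C$ with $\|p_n-p\|\le K(R-R_n+\|M_{t_n}p-Mp\|)\to0$.

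Put $\varphi_n=(x_n,x_n-p)^+/s_n$ and $\beta_n=\delta^2b_n/(4s_{n+1})\in[0,1]$. By (7) with $z=p$, (8) and (13),

$$\varphi_{n+1}\le(1-\beta_n)\varphi_n+K\beta_n(\|p-p_n\|+\lambda_n).$$

By (9), $\sum\beta_n=\infty$. Hence $\varphi_n\to0$. Since $(x_n,x_n-p)-e_n^2/2\to0$, we get $e_n\to0$. Now (14) gives $m(t)\to0$, a contradiction. □

## 4. Construction of a nonexpansive semigroup

Let $H=\mathbf R\xi\oplus Z\oplus E$, where $\xi$ is a unit vector, $Z=L^2(0,\infty)\oplus L^2(0,\infty)$ and $E=\ell^2(\mathbf N,\mathbf C)$. Our semigroup turns the $k$th coordinate of $E$ slightly about $1$ at times near $2^k$, and damps it much later. This will keep the hyperplanes bounding $C_n$ and $Q_n$ from becoming parallel, so that the steps of (1) are $O(\lambda_n)$. A curve in $Z$ records the time and makes the motion autonomous.

Fix $0<h\le1$ and put $\rho=h/24$. We shall choose $\Lambda\ge1$ large, and then $0<\varepsilon\le\min\{10^{-5},h/20\}$ small. *In this section, $K$ denotes constants that may depend on $h$, but not on $\Lambda$ or $\varepsilon$.* A dot denotes the right derivative.

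The functions $f_r(x)=\sqrt{2r}\,e^{-rx}$ satisfy $(f_r,f_{r'})=\operatorname{sech}(\frac12\log(r'/r))$. For $s\ge1$, put $\gamma(s)=2^{-1/2}(f_{\sqrt s}\oplus f_{s^{2\Lambda}})\in Z$. Then $\|\gamma(s)\|=1$, $\|\dot\gamma(s)\|\le\Lambda/s$, and

$$(\gamma(s),\gamma(s'))=q(\log(s'/s)),\qquad q(\tau)=\tfrac12\operatorname{sech}(\tau/4)+\tfrac12\operatorname{sech}(\Lambda\tau).$$

Let $D$ and $D_0$ be the closed discs in $\mathbf C$ with center $1$ and radii $1$ and $1/2$. For $\omega,\omega'\in D$ and $0\le\beta\le\varepsilon$, define

$$\begin{aligned}V(\omega)&=i(\omega-1)-(\omega-P_{D_0}\omega),\\ \psi(\omega,\omega')&=-(V(\omega)-V(\omega'),\omega-\omega'),\\ G(\beta,\omega)&=\chi(\omega)\big(|\omega+\beta V(\omega)|^2-|\omega|^2\big)+10(1-\chi(\omega))\beta,\end{aligned}$$

where $\chi(\omega)=\min\{1,(2-8|\omega|)^+\}$. Since $I-P_{D_0}$ is monotone and nonexpansive, $\psi\ge0$ and $V$ is $2$-Lipschitz.

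**Lemma 4.1.** *For $\omega,\omega'\in D$ and $0\le\beta\le\varepsilon$, the following hold:*

(i) *$|\omega-1|\le|V(\omega)|\le2$ and $\min\{|\omega-1|,\frac12\}\le|\omega+\beta V(\omega)-1|\le1$;*

(ii) *$|\omega+\beta V(\omega)|^2-G(\beta,\omega)$ is nonnegative and nonincreasing in $\beta$;*

(iii) *$|G|\le K\beta$, $|\partial_\beta G|+|\partial_\beta^2G|\le K$, and*

$$|G(\beta,\omega)-G(\beta,\omega')|\le K\beta|\omega-\omega'|,\qquad|\partial_\beta G(\beta,\omega)-\partial_\beta G(\beta,\omega')|\le K\sqrt{\psi(\omega,\omega')}.$$

**Proof.** If $\omega=1+r\nu$ with $r\ge0$ and $|\nu|=1$, then $V(\omega)=(ir-(r-\frac12)^+)\nu$. So $|\omega+\beta V(\omega)-1|^2=(r-\beta(r-\frac12)^+)^2+\beta^2r^2$. This increases with $r$ and is at most $1$ at $r=1$, which gives (i).

The function in (ii) equals

$$|\omega|^2-(1-\chi(\omega))\big(10\beta-2\beta(V(\omega),\omega)-\beta^2|V(\omega)|^2\big).$$

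The last factor increases with $\beta$ and is at most $18\beta$, while $|\omega|>1/8$ whenever $\chi(\omega)<1$. This gives (ii).

The function $G$ is a quadratic polynomial in $\beta$ without constant term. Its coefficients are Lipschitz on $D$ and constant on $\{|\omega|\ge1/4\}$. Hence, for (iii), it suffices to show that $\psi(\omega,\omega')\ge|\omega-\omega'|^2/80$ when $|\omega|\le1/4$. Put $\omega''=\omega+(\omega'-\omega)/16$. Both $\omega$ and $\omega''$ are at distance at least $5/8$ from $1$, so $|P_{D_0}\omega-P_{D_0}\omega''|\le\frac45|\omega-\omega''|$. By monotonicity on the rest of the segment,

$$\psi(\omega,\omega')\ge16\,\psi(\omega,\omega'')\ge\tfrac{16}5|\omega-\omega''|^2=\tfrac1{80}|\omega-\omega'|^2.\qquad\square$$

Fix a $C^2$ function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$ and $0\le\dot\theta\le2$. For $k\in\mathbf N$, put

$$\beta_k(s)=\varepsilon\theta(2^{-k}s),\qquad\kappa_k=20\varepsilon^22^{-k},\qquad\phi_k(s)=e^{-\kappa_k(s-1)}.$$

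We call $k$ *active* at $s$ if $2^k<s<2^{k+1}$. At most one $k$ is active. For this $k$ we have $\dot\beta_k\le K\varepsilon/s$ and $|\ddot\beta_k|\le K\varepsilon/s^2$, and for all other $k$ these derivatives vanish. Since $\{\kappa_k\}$ is geometric and $\phi_k(s)\le2e^{-\kappa_ks}$, we have, for $s\ge1$ and $j=1,2,3$,

$$\sum_k\kappa_k^j\phi_k(s)\le\frac K{s^j},\qquad\sum_{2^k\le s}\phi_k(s)\le K\log\frac1\varepsilon,\qquad\sum_{2^k\le s}\frac1{\kappa_k}\le\frac s{\varepsilon^2}.\tag{15}$$

Let $\Omega=\{w\in E\mid w_k\in D\text{ for all }k\}$. For $w\in\Omega$, define $W(s,w)\in E$ and $\Pi(s,w)\in\mathbf R$ by

$$W_k(s,w)=\phi_k(s)\big(w_k+\beta_k(s)V(w_k)\big),\qquad\Pi(s,w)=\sum_k\phi_k(s)^2G(\beta_k(s),w_k).$$

Only the terms with $2^k<s$ contribute to $\Pi$. We have

$$|W_k|\le2\phi_k,\qquad\dot W_k=-\kappa_kW_k+\dot\beta_k\phi_kV(w_k).\tag{16}$$

For $s\ge1$, Lemma 4.1(iii) and (15) give $|\Pi|\le K\varepsilon\log(1/\varepsilon)$, $|\dot\Pi|\le K\varepsilon/s$ and $|\ddot\Pi|\le K\varepsilon/s^2$. So, for small $\varepsilon$, the function $Y=(\rho^2-\Pi)^{1/2}$ satisfies

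$$\rho/2\le Y\le2\rho,\qquad|\dot Y|\le K\varepsilon/s,\qquad|\ddot Y|\le K\varepsilon/s^2,\tag{17}$$

and $Y=\rho$ for $s\le2$. For $s\ge1$, put

$$U(s,w)=Y(s,w)\gamma(s)+W(s,w)\in H,\qquad\Gamma(s,w)=Y(s,w)\oplus W(s,w)\in\mathbf R\oplus E.$$

The first coordinate of $\mathbf R\oplus E$ has index $0$. By Lemma 4.1(ii), $\|U\|^2=Y^2+\|W\|^2$ is nonincreasing in $s$. That is,

$$(\dot U,U)\le0.\tag{18}$$

**Lemma 4.2.** *For $s\ge1$ and $w,w'\in\Omega$, put $\mathbf a=\Gamma(s,w)-\Gamma(s,w')$, $d_k=\phi_k(s)|w_k-w_k'|$ and*

$$\mathcal D=\sum_k\big(\kappa_kd_k^2+\dot\beta_k\phi_k^2\psi(w_k,w_k')\big).$$

*If $\varepsilon$ is small enough, depending only on $h$, then*

$$|\mathbf a_0|\le K\sqrt{s\mathcal D},\qquad|\dot{\mathbf a}_0|\le K\sqrt{\varepsilon\mathcal D/s},\qquad(\dot{\mathbf a},\mathbf a)\le-\mathcal D/4.$$

**Proof.** For $k\ge1$, we have $(1-2\varepsilon)d_k\le|\mathbf a_k|\le2d_k$ and

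$$(\dot{\mathbf a}_k,\mathbf a_k)=-\kappa_k|\mathbf a_k|^2-\dot\beta_k\phi_k^2\psi(w_k,w_k')+\beta_k\dot\beta_k\phi_k^2|V(w_k)-V(w_k')|^2.$$

The last term is at most $8\varepsilon^22^{-k}d_k^2=\frac25\kappa_kd_k^2$. Hence $\sum_{k\ge1}(\dot{\mathbf a}_k,\mathbf a_k)\le-\mathcal D/2$. By Lemma 4.1(iii), (15) and the Schwarz inequality,

$$\begin{aligned}|\Pi(s,w)-\Pi(s,w')|&\le K\varepsilon\sum_{2^k\le s}d_k\le K\sqrt{s\mathcal D},\\ |\dot\Pi(s,w)-\dot\Pi(s,w')|&\le K\varepsilon\sum_k\kappa_k\phi_kd_k+K\sum_k\dot\beta_k\phi_k^2\sqrt{\psi(w_k,w_k')}\le K\sqrt{\varepsilon\mathcal D/s}.\end{aligned}$$

With (17) and $\dot Y=-\dot\Pi/(2Y)$, these give the bounds for $\mathbf a_0$ and $\dot{\mathbf a}_0$. Finally, $|\mathbf a_0\dot{\mathbf a}_0|\le K\sqrt\varepsilon\,\mathcal D\le\mathcal D/4$ for small $\varepsilon$. □

**Lemma 4.3.** *There exists $\Lambda\ge1$ such that, for every sufficiently small $\varepsilon$,*

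$$J=\big(\dot U(s,w)-\dot U(s',w'),\,U(s,w)-U(s',w')\big)\le0$$

*whenever $1\le s\le s'$ and $w,w'\in\Omega$.*

**Proof.** A prime on $U,\Gamma,Y,W$ indicates evaluation at $(s',w')$. Put $\tau=\log(s'/s)$. Then $\frac12\|U-U'\|^2=\frac12\|\Gamma-\Gamma'\|^2+YY'(1-q(\tau))$. Advancing both times at unit speed and differentiating, we get

$$J=J_0+(\dot YY'+Y\dot Y')(1-q(\tau))-\Theta,\tag{19}$$

where

$$J_0=(\dot\Gamma-\dot\Gamma',\Gamma-\Gamma'),\qquad\Theta=YY'|\dot q(\tau)|\,\frac{1-e^{-\tau}}s.$$

*Case 1: $\tau\le1/\Lambda$.* Here $s'-s\le2\tau s\le2s$. Write $\Gamma-\Gamma'=\mathbf a+\mathbf b$ and $\dot\Gamma-\dot\Gamma'=\dot{\mathbf a}+\dot{\mathbf b}$, with $\mathbf a$ as in Lemma 4.2. Thus $\mathbf b$ and $\dot{\mathbf b}$ are differences of values of $\Gamma(\cdot,w')$ and $\dot\Gamma(\cdot,w')$ at $s$ and $s'$.

Let $\iota_k=1$ if $s/2<2^k<3s$, and $\iota_k=0$ otherwise. At most three $\iota_k$ are nonzero, and $\iota_k=1$ for every $k$ that is active somewhere in $[s,s']$. By (16), with $\phi_k=\phi_k(s)$,

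$$|\mathbf b_k|\le K\tau(\kappa_ks\phi_k+\varepsilon\iota_k),\quad|\dot{\mathbf b}_k|\le K\tau\Big(\kappa_k^2s\phi_k+\frac{\varepsilon\iota_k}s\Big),\quad|\dot{\mathbf a}_k|\le K\Big(\kappa_k+\frac{\varepsilon\iota_k}s\Big)d_k$$

for $k\ge1$. When $\iota_k=1$, we have $\varepsilon^2/s\le\kappa_k\le1/s$. So (15) and the Schwarz inequality give

$$\sum_{k\ge1}\big(|\dot{\mathbf a}_k||\mathbf b_k|+|\mathbf a_k||\dot{\mathbf b}_k|\big)\le K\tau\sum_{k\ge1}d_k\Big(\kappa_k^2s\phi_k+\frac{\varepsilon\iota_k}s\Big)\le K\tau\sqrt{\mathcal D/s}$$

and $\sum_{k\ge1}|\mathbf b_k||\dot{\mathbf b}_k|\le K\tau^2/s$. By (17), $|\mathbf b_0|\le K\tau$ and $|\dot{\mathbf b}_0|\le K\tau/s$. So, by Lemma 4.2, the terms with $k=0$ obey the same bounds, and

$$J_0\le-\mathcal D/4+K\tau\sqrt{\mathcal D/s}+K\tau^2/s\le K\tau^2/s.$$

For $\Lambda\tau\le1$, we have $1-q(\tau)\le\Lambda^2\tau^2$, $|\dot q(\tau)|\ge\Lambda^2\tau/5$ and $1-e^{-\tau}\ge\tau/2$. Hence, by (17) and (19),

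$$J\le\big(K+K\varepsilon\Lambda^2-\rho^2\Lambda^2/40\big)\tau^2/s.$$

Fix $\Lambda$ so that $\rho^2\Lambda^2/40\ge K+1$. Then $J\le0$ for small $\varepsilon$.

*Case 2: $\tau\ge\tau_1$, where $\tau_1\ge1$ is chosen below.* By (18),

$$J\le-(\dot U,U')-(\dot U',U)=-(\dot YY'+Y\dot Y')q(\tau)-(\dot W,W')-(\dot W',W)-\Theta.$$

We have $q(\tau)\le2e^{-\tau/4}$ and $s\Theta\ge\rho^2e^{-\tau/4}/300$. If $l$ is active at $s$, then $\kappa_ls'\ge\varepsilon^2e^\tau$, so that

$$\phi_l(s')\le2(\kappa_ls')^{-1/4}\le2\varepsilon^{-1/2}e^{-\tau/4}.$$

Therefore (15) and (16) give $|(\dot W,W')|+|(\dot W',W)|\le K/s'+K\sqrt\varepsilon\,e^{-\tau/4}/s$. Consequently,

$$J\le\big(Ke^{-3\tau/4}+K\sqrt\varepsilon-\rho^2/300\big)e^{-\tau/4}/s.$$

Fix $\tau_1$ so that $Ke^{-3\tau_1/4}\le\rho^2/600$. Then $J\le0$ for small $\varepsilon$.

*Case 3: $1/\Lambda\le\tau\le\tau_1$.* The terms $-\kappa_kW_k$ in (16) make a nonpositive contribution to $J_0$. So (17) and (19) give $J\le K\varepsilon/s-\Theta$. On this interval, $s\Theta$ has a positive lower bound independent of $\varepsilon$. Hence $J\le0$ for small $\varepsilon$. □

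With this $\Lambda$, put $v=6\Lambda$, $z^*=\frac h2\xi+\rho\gamma(1)$ and $\eta(s)=\frac h2(1-\Lambda(s-1))^+$. Let $\Sigma$ be the closed cone in $\mathbf R\xi\oplus Z$ of vectors making an angle at most $\pi/6$ with $\xi$. Then $z^*\in\Sigma$, and $(z,z')\ge\frac12\|z\|\|z'\|$ for $z,z'\in\Sigma$. For a unit vector $\nu\in\Sigma$ and $w\in\Omega$, define

$$u(s;\nu,w)=\begin{cases}z^*+v(1-s)\nu+W(s,w),&s<1,\\ \eta(s)\xi+U(s,w),&s\ge1.\end{cases}$$

Here $s$ ranges over $[0,\infty)$ if $w\ne0$, and over $\mathbf R$ if $w=0$.

**Lemma 4.4.** *For small $\varepsilon$, there exists a nonexpansive semigroup $\mathcal S$ on a closed convex set $C\subset H$ containing all these curves, such that $0\in F(\mathcal S)$ and $T(t)u(s;\nu,w)=u(s+t;\nu,w)$ for $t\ge0$.*

**Proof.** The curves are locally Lipschitz. By Lemma 2.2, it suffices to show that the pairs $(u,-\dot u)$, together with the pair $(0,0)$, form a monotone set. The inequality $(\dot u,u)\le0$ follows from (18) for $s\ge1$, and from $(\nu,z^*)\ge0$ and (16) for $s<1$.

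Let $u=u(s;\nu,w)$ and $u'=u(s';\nu',w')$ with $s\le s'$. We show that $(\dot u-\dot u',u-u')\le0$. If $s\ge1$, this follows from Lemma 4.3, because $\eta$ is convex and nonincreasing. If $s'<1$, the inner product equals

$$-v^2(2-s-s')(1-(\nu,\nu'))-\sum_k\kappa_k|W_k-W_k'|^2\le0.$$

Let $s<1\le s'$ and put $\zeta=\eta(s')\xi+Y'\gamma(s')$. By (17), $\|\dot\zeta\|\le2\Lambda$ for small $\varepsilon$. With $\sigma=\min\{\Lambda(s'-1),1\}$, the vector $z^*-\zeta$ has $\xi$-coordinate $h\sigma/2$, and its component in $Z$ has norm at most $3\rho\sigma$. So $z^*-\zeta\in\Sigma$. Putting $r=v(1-s)$, we see that $\mathbf R\xi\oplus Z$ contributes

$$(-v\nu-\dot\zeta,\ r\nu+z^*-\zeta)\le-(v/2-2\Lambda)(r+\|z^*-\zeta\|)\le-\|z^*-\zeta\|.$$

By (16), $E$ contributes at most $0$ if $s'\le2$, and at most $10\varepsilon$ if $s'>2$. In the latter case, $\|z^*-\zeta\|\ge h/2\ge10\varepsilon$. □

We fix such an $\varepsilon$ and such a semigroup, and consider the closed convex set

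$$X=\{z^*+r\xi+\zeta+w\mid h/4\le r\le h,\ \zeta\in Z,\ \|\zeta\|\le3\rho,\ w\in\Omega\}.$$

**Lemma 4.5.** *We have $X\subset C$ and $X\cap F(\mathcal S)=\emptyset$. For $x=z^*+r\xi+\zeta+w\in X$ and $t\ge8$, write $M_tx=z^*+\bar r\xi+\bar\zeta+\bar w$. Then the following hold:*

(i) *$-h/2\le\bar r\le0$, $\|\bar\zeta\|\le3\rho$ and $\bar w\in\Omega$;*

(ii) *if $w_k=0$ whenever $2^k\ge t+1$, then the same is true of $\bar w$, and $\|\bar w\|\le\varepsilon^{-2}$;*

(iii) *if $t<2^{k+3}$, then $|\bar w_k-w_k-\bar\beta_kV(w_k)|\le480\varepsilon^2$ for some $\bar\beta_k\in[0,\varepsilon]$, with $\bar\beta_k\ge\varepsilon/2$ when $t\ge2^{k+2}$.*

**Proof.** We can write $r\xi+\zeta=v\sigma\nu$ with a unit vector $\nu\in\Sigma$ and $0<\sigma\le1$. Put $\tilde w_k=e^{-\kappa_k\sigma}w_k$. Since $0\in D$, we have $\tilde w\in\Omega$ and $x=u(1-\sigma;\nu,\tilde w)$. So $x\in C$, and its orbit is not constant.

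The $\xi$-coordinate of $T(s)x-z^*$ lies in $[-h/2,h]$ and equals $-h/2$ for $s\ge2$. Its component in $Z$ has norm at most $3\rho$. Its component in $E$ lies in $\Omega$ by Lemma 4.1(i). Averaging gives (i).

The $k$th coordinate of $T(s)x$ is

$$e^{-\kappa_ks}w_k+e^{-\kappa_k(s-\sigma)}\beta_k(s+1-\sigma)V(\tilde w_k).\tag{20}$$

It vanishes on $[0,t]$ if $w_k=0$ and $2^k\ge t+1$. By (16), its modulus is at most $4e^{-\kappa_ks}$, so $|\bar w_k|\le2^k/(5\varepsilon^2t)$. Summing over $2^k<t+1$ gives (ii).

For $0\le s\le t$, (20) differs from $w_k+\beta_k(s+1-\sigma)V(w_k)$ by at most $(2+6\varepsilon)\kappa_kt$. This is less than $480\varepsilon^2$ if $t<2^{k+3}$. So (iii) holds with $\bar\beta_k=\frac1t\int_0^t\beta_k(s+1-\sigma)\,ds$. □

## 5. Nonconvergence theorem for nonexpansive semigroups

**Theorem 5.1.** *Let $\{\alpha_n\}\subset[0,1]$ and let $\{t_n\}$ be positive, nondecreasing and divergent. Suppose that (2) fails. Then there exist a nonexpansive semigroup $\mathcal S$ with $F(\mathcal S)\neq\emptyset$ on a closed convex subset $C$ of a separable Hilbert space, a point $x_0\in C$, an integer $N\ge0$ and $t_*\in(0,t_0]$ with the following property. If $t_n$ is replaced by $t_*$ for $n<N$, then the points $x_n$, $n\ge N$, generated by (1) lie in a closed convex set disjoint from $F(\mathcal S)$.*

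**Proof.** If $\sum\lambda_n<\infty$, take $C=\mathbf R$, $T(s)x=e^{-s}x$, $x_0=1$ and $N=0$. Then $x_{n+1}=(x_n+y_n)/2\ge(1-\lambda_n/2)x_n$, so $\inf x_n>0$.

Suppose that $\sum\lambda_n=\infty$. Choose $h\in(0,1]$ with $h^2\sup_tm(t)\le10^{-7}$, and take the semigroup of Section 4. Put

$$t_*=\min\Big\{t_0,\frac h{2v}\Big\},\qquad\ell=\frac{vt_*}4\sum_{n<N}\lambda_n,\qquad x_0=z^*+\Big(\frac h2+\ell\Big)\xi.$$

If $x=z^*+r\xi$ with $r\ge h/2$, then $x\in C$ and $M_{t_*}x=x-\frac12vt_*\xi$. So $x_{n+1}=x_n-\frac14\lambda_nvt_*\xi$ for $n<N$. Hence $x_N=z^*+\frac h2\xi$ and $R_N=\ell$.

The semigroup does not depend on $N$. As $N\to\infty$, we have $\ell\to\infty$, $t_N\to\infty$ and $\sum_{n\ge N}\lambda_n^2\to0$. We take $N$ large, with $t_N\ge8$. Below, $o(1)$ denotes quantities with a bound that is independent of $n$ and tends to $0$ as $N\to\infty$.

Write $x_n=z^*+r_n\xi+\zeta_n+w^n$ with $\zeta_n\in Z$ and $w^n\in E$. We prove the following by induction on $n\ge N$, where $j$ ranges over $N\le j<n$:

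(a) $r_n\le h/2+\ell$, $\|\zeta_n\|\le3\rho$, $w^n\in\Omega$ and $\|w^n\|\le\varepsilon^{-2}$;

(b) $\ell^2\le R_n^2\le\ell^2+(1200\varepsilon^{-4})^2\sum_j\lambda_j^2$;

(c) if $t_j+1\le2^k$ for all $j$, then $w^n_k=0$;

(d) if $t_j<2^{k+3}$ for all $j$, then

$$|w_k^n-1|\ge\tfrac12-2\cdot10^5h^2\sum_{j:\ t_j\ge2^{k-1}}\lambda_j.$$

The sum in (d) is at most $4\sup_tm(t)$, so the right side is at least $1/4$. All four statements hold for $n=N$. Suppose that they hold for $n$.

By (a) and (b), $(h/2+\ell-r_n)^2=R_n^2-\|\zeta_n\|^2-\|w^n\|^2$ differs from $\ell^2$ by an amount bounded independently of $n$ and $N$. Hence

$$r_n=h/2+o(1),\qquad(x_n-x_0)/R_n=-\xi+o(1).$$

In particular, $x_n\in X$. By (c) and the monotonicity of the times, Lemma 4.5(ii) applies with $x=x_n$ and $t=t_n$. With Lemma 4.5(i), it gives $\|g_n\|\le3\varepsilon^{-2}$. Decompose

$$g_n=\mu(x_n-x_0)+g^\perp,\qquad(g^\perp,x_n-x_0)=0.$$

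By Lemma 4.5(i), $\mu R_n=r_n-\bar r+o(1)\in[0,2h]$. So $0\le\mu\le\varepsilon^2$ for large $N$, and Lemma 4.5(iii) gives

$$|g_k^\perp-\bar\beta_kV(w_k^n)|\le500\varepsilon^2\qquad\text{if }t_n<2^{k+3}.\tag{21}$$

Take the $k$ with $2^{k+2}\le t_n<2^{k+3}$. By (d) and Lemma 4.1(i), we obtain $\|g^\perp\|\ge\varepsilon/8-500\varepsilon^2\ge\varepsilon/10$. Therefore

$$b:=\frac{\lambda_n\|g_n\|^2}{2\|g^\perp\|^2}=\frac{\lambda_n}2\Big(1+\frac{\mu^2R_n^2}{\|g^\perp\|^2}\Big)\le\frac{400h^2}{\varepsilon^2}\lambda_n=o(1).\tag{22}$$

We claim that $x_{n+1}$ is the point

$$z=x_n+bg^\perp=(1-b-b\mu)x_n+bM_{t_n}x_n+b\mu x_0.\tag{23}$$

This is a convex combination for large $N$, so $z\in C$. It satisfies with equality the inequalities defining $C_n$ and $Q_n$. Moreover, $z-x_0=(1-b\mu)(x_n-x_0)+bg_n$, with nonnegative coefficients. Hence $(z-x_0,z'-z)\ge0$ for every $z'\in C_n\cap Q_n$, which proves the claim.

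Statements (a) and (c) for $n+1$ follow from (23) and Lemma 4.5(i), (ii). Statement (b) follows from $R_{n+1}^2=R_n^2+b^2\|g^\perp\|^2$ and (22). For (d), let $t_n<2^{k+3}$. If $t_n<2^{k-1}$, then $w_k^{n+1}=0$ by (c). Otherwise, (21), (22) and Lemma 4.1(i) give

$$|w_k^{n+1}-1|\ge|w_k^n+b\bar\beta_kV(w_k^n)-1|-500\varepsilon^2b\ge\min\{|w_k^n-1|,\tfrac12\}-2\cdot10^5h^2\lambda_n.$$

So (d) holds for $n+1$. Thus $x_n\in X$ for all $n\ge N$, and $X\cap F(\mathcal S)=\emptyset$ by Lemma 4.5. □

Call a pair $(\{\alpha_n\},\{t_n\})$ *admissible* if (1) converges strongly to $P_{F(\mathcal S)}(x_0)$ for every nonexpansive semigroup with $F(\mathcal S)\ne\emptyset$ on a closed convex subset $C$ of a Hilbert space and every $x_0\in C$.

**Theorem 5.2.** *Let $\{\alpha_n\}\subset[0,1]$.*

(i) *Let $\{t_n\}$ be positive, nondecreasing and divergent. Then (2) holds if and only if $(\{\alpha_n\},\{t_n'\})$ is admissible for every positive nondecreasing sequence $\{t_n'\}$ with $t_n'=t_n$ for all large $n$.*

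(ii) *The pair $(\{\alpha_n\},\{t_n\})$ is admissible for every positive sequence $t_n\to\infty$ if and only if $\sum(1-\alpha_n)^2=\infty$.*

**Proof.** Condition (2) is unaffected by changing finitely many $t_n$, so (i) follows from Theorems 3.5 and 5.1. In (ii), sufficiency follows from Theorem 3.5. For necessity, apply Theorem 5.1 with $t_n=2^n$, for which $m(t)\le2$. □

**Example 5.3.** Let $1-\alpha_n=(n+1)^{-p}$ with $p>0$. Counting the indices in each block gives the following ranges.

| $t_n$ | Condition (2) holds exactly when |
|---|---|
| $\log(n+2)$ | $p\le1$ |
| $n+1$ | $p<1$ |
| $\exp(n^r)$, $0<r<1/2$ | $p<1-r$ |
| $\exp(n^r)$, $r\ge1/2$ | $p\le1/2$ |

If $p=1$ and $t_n=n+1$ for large $n$, then $m(t)\to\log2$. Theorem 5.1 gives a counterexample with such parameters, and Theorem 3.6 shows that it can be neither linear nor finite dimensional.

**Remark 5.4.** If $\sum\lambda_n=\infty$ and $t_n\to\infty$, the iteration $x_{n+1}=y_n$ without projections converges weakly to a common fixed point. Indeed, $\|x_n-z\|$ is nonincreasing for $z\in F(\mathcal S)$. By Lemma 2.1, all weak cluster points of $\{M_{t_n}x_n\}$ lie in $F(\mathcal S)$. So a closed half-space whose interior contains $F(\mathcal S)$ contains $M_{t_n}x_n$ for large $n$, and the distance from $x_n$ to this half-space is then multiplied by at most $\alpha_n$ at each step. Hence all weak cluster points of $\{x_n\}$ lie in $F(\mathcal S)$, and Opial's condition gives weak convergence. Thus, when $\sum\lambda_n=\infty$, the failure in Theorem 5.1 is caused by the projection step itself.
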